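# Coexistence of Superlinearly Many Prescribed Phases in Multicomponent Liquids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cytoplasm demixes into many condensates that draw on one pool of components. How many phases of prescribed composition can $N$ components support? The Gibbs phase rule and the liquid Hopfield model both suggest about $N$. We show that, for $k$-body interactions and random targets containing about $Q$ components each, the answer is $N^k/Q$ up to powers of $\log N$. Here $Q$ ranges from $\mathrm{polylog}\,N$ up to $N/\mathrm{polylog}\,N$ for $k=2$, and up to a small constant fraction of $N$ for $k\ge3$. Stoichiometries may be prescribed within a bounded ratio. We construct interactions for which, with high probability, the targets and one dilute phase are the only equilibrium phases. Their compositions are reproduced to superpolynomial accuracy and their coexistence is exact. In a well-mixed volume coupled to a reservoir, each target is retrieved from a fixed fraction of its components. The matching upper bound holds for interactions of polynomial size that select the targets with an inverse-polynomial gap.

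## I. Introduction

A biomolecular condensate can contain hundreds of species, many of which also occur in other condensates. This raises an inverse problem. Given a list of compositions, is there one set of interactions for which these are the phases of the mixture, and how long can the list be?

Marcato, Braz Teixeira, Neri and Sartori [1] approach this problem with the liquid Hopfield model [2], which combines a projection rule for the pair affinities with a cubic repulsion. It makes up to $N-1$ independent targets metastable, and their simulations find a retrieval capacity linear in $N$. This is the scale of the Gibbs phase rule. Jacobs [3] found that the number of small condensates that can be assembled grows faster than linearly. Chen and Jacobs [4] designed mixtures with more coexisting phases than the Gibbs rule allows, although in their six-component tests this failed for random stoichiometries.

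Neural networks suggest what to expect. Patterns with $Q$ active units can be made locally stable up to a load of roughly $N^2/Q$ [5], and $k$-body couplings stabilize roughly $N^{k-1}$ dense patterns [6,7]. Coexistence in a liquid demands much more. Concentrations are continuous, so chemical potentials and pressures must obey equalities. Equilibrium also requires that no other composition has a lower grand potential, including the localized compositions identified in [2].

In this paper we prove that these demands cost only logarithmic factors. A pairwise mixture can have nearly $N^2/Q$ prescribed equilibrium phases. With three-body interactions, nearly $N^2$ phases can coexist, each containing a small but fixed fraction of all components.

Section II defines the model and states the results. Section III constructs the interactions, and Section IV analyzes the resulting landscape. Section V proves the upper bounds, and Section VI discusses related work. The probabilistic estimates are proved in the appendices.

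## II. Thermodynamics and target phases

### A. Free energy

We use the incompressible mixture of [1], with $k_BT$ and the molecular volume set to one. The solute fractions $\phi_1,\dots,\phi_N\ge0$ have sum $s\le1$, and $\phi_0=1-s$ is the solvent fraction. The free energy and grand potential densities are

$$f(\phi)=u(\phi)+\sum_{i=0}^N\phi_i\log\phi_i,\qquad \omega(\phi)=f(\phi)-\mu\cdot\phi. \tag{1}$$

A *$k$-body energy* is a polynomial $u$ of degree at most $k$. The case $k=2$ is the Flory–Huggins model with equal molecular volumes.

Global minimizers of $\omega$ have equal chemical potentials and pressures. Any phase separated state built from them minimizes the total free energy at its overall composition, and no other phase occurs in equilibrium at that composition.

We write $|h|_1,|h|_2,|h|_\infty$ for the usual norms, $h(S)=\sum_{i\in S}h_i$, and $L=\log N$. Distances between compositions are measured with $|\cdot|_1$.

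### B. Targets

Let $q=Q/N$. The memberships $\xi_i^\alpha\in\{0,1\}$, for $1\le i\le N$ and $1\le\alpha\le p$, are independent with mean $q$. Target $\alpha$ contains the components $S_\alpha=\{i:\xi_i^\alpha=1\}$.

Its stoichiometry is set by arbitrary deterministic weights $a_i^\alpha\in[1/A,A]$ with $\sum_i a_i^\alpha=N$:

$$z_i^\alpha=\frac{a_i^\alpha\xi_i^\alpha}{Q},\qquad s_\alpha=\sum_i z_i^\alpha,\qquad \phi^{(\alpha)}=\frac{z^\alpha}{s_\alpha}. \tag{2}$$

The targets are *equimolar* if all weights equal one. We denote pure solvent by $\phi^{(0)}=0$. A quantity is *negligible* if it is $O(N^{-n})$ for every fixed $n$.

### C. Capacity

**Theorem 1.** *Fix $k\ge2$, $A\ge1$ and $\theta\in(0,1]$. There are $K=K(k)$ and $q_0,c_0,\delta_0>0$ with the following property. Suppose that*

$$L^K\le Q\le\min\{q_0N,\;N^{k-1}/L^K\},\qquad p\le\frac{N^k}{Q\,L^K}. \tag{3}$$

*Then, with probability tending to one as $N\to\infty$, there are a $k$-body energy and chemical potentials, with all coefficients at most $N^{k+1}$ in modulus, such that:*

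*(a) The grand potential has exactly $p+1$ global minimizers $\hat\phi^{(0)},\dots,\hat\phi^{(p)}$. Each has a positive definite Hessian, and $|\hat\phi^{(\alpha)}-\phi^{(\alpha)}|_1$ is negligible.*

*(b) There is no other critical point with $\omega\le\min\omega+c_0L^K$, and every composition satisfies*

$$\omega(\phi)-\min\omega\ge c_0L^K\min_{0\le\alpha\le p}|\phi-\phi^{(\alpha)}|_1^2-o(1).$$

*(c) Let $\phi$ be any cue with $\phi(S_\alpha)\ge1-\delta_0$ and $|\phi|_\infty\le1/(\theta Q)$. Every continuous trajectory from $\phi$ along which $\omega$ does not increase, and whose limit points are critical points, converges to $\hat\phi^{(\alpha)}$.*

Part (c) covers gradient descent of $\omega$, the retrieval dynamics used in [2]. The cue may be an equal mixture of any $\lceil\theta Q\rceil$ components of the target.

**Theorem 2.** *Fix $k\ge2$, $A\ge1$, $b\ge1$ and $\varepsilon>0$. There are $C_1,q_1>0$ such that the following statements hold with probability tending to one for $L^2\le Q\le q_1N$ and $p\le N^b$. They concern all $k$-body energies and chemical potentials with coefficients at most $N^b$ in modulus.*

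*(a) Suppose $p\ge C_1N^kL/[Q\log(N/Q)]$. Then no such $\omega$ both has a global minimizer within $1/10$ of every target, and exceeds its minimum by at least $N^{-b}$ at every composition farther than $1/10$ from all of $\phi^{(0)},\dots,\phi^{(p)}$.*

*(b) Suppose $k=2$, the targets are equimolar, and $p\ge(1+\varepsilon)N^2/[Q(1-q)]$. Then no such $\omega$ has even a local minimum within $N^{-b-3}$ of every target.*

The mixtures of Theorem 1 have the properties that Theorem 2 excludes at higher load. The capacity is therefore $N^k/Q$ up to powers of $L$.

## III. Construction of the interactions

### A. Conventions

Put $\vartheta=L^{-K}$. Condition (3) implies that

$$1/Q,\qquad Q/N^{k-1},\qquad pQ/N^k$$

are all at most $\vartheta$. The constants $C,c>0$ depend only on $k$ and $A$. The exponent in $L^{O(1)}$ depends only on $k$, so $L^{O(1)}\vartheta^{1/10}\to0$ for large $K$. Small constants are chosen in the order $\delta$, then $\delta_0$ and $d$, then $q_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cL^2}$.

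We use the norm

$$\|h\|=\max\{|h|_1,\sqrt Q\,|h|_2\},$$

which is of order one on the targets and large on localized compositions. A *form* $P$ is a homogeneous polynomial of degree $k$, identified with its symmetric multilinear map. We set $\|P\|=\sup|P(h_1,\dots,h_k)|$ over $\|h_j\|\le1$.

Let $q'=2q+L^2/Q$. Bernstein's inequality gives, w.o.p. and for all $\alpha\ne\beta$,

$$\frac{|S_\alpha|}{Q},\ s_\alpha=1+O(L/\sqrt Q),\qquad |S_\alpha\cap S_\beta|\le q'Q.$$

In particular,

$$|h|(S_\alpha\cap S_\beta)\le\sqrt{q'}\,\|h\|. \tag{4}$$

### B. A Hebbian energy

Define the overlaps $m_\alpha(h)=\eta^\alpha\cdot h$, where

$$\eta_i^\alpha=g_i^\alpha\,\frac{\xi_i^\alpha-q}{1-q},\qquad g_i^\alpha=\lambda_\alpha\big[1-d+d\,(a_i^\alpha)^{k-1}\big].$$

The deterministic number $\lambda_\alpha>0$ is fixed by $\lambda_\alpha[\mathbb E\,m_\alpha(z^\alpha)]^{k-1}=1$. Since $\mathbb E\,m_\alpha(z^\alpha)=N^{-1}\sum_i g_i^\alpha a_i^\alpha$, we have $g_i^\alpha=1+O(d)$.

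Let $H_\alpha$ be the form $m_\alpha^k$ with all monomials containing a repeated index deleted. Then $\|m_\alpha^k-H_\alpha\|\le C/Q$. Our first approximation to the energy is

$$E_0(\phi)=(1-d)s^k+d\,Q^{k-1}\sum_{i=1}^N\phi_i^k-\sum_{\alpha=1}^pH_\alpha(\phi). \tag{5}$$

The middle term is a self-repulsion. For $k=3$ it has the form of the cubic term in [1]. The next lemma, proved in Appendix B, controls the last term uniformly in the composition.

**Lemma 1.** *W.o.p., for every set $\mathcal A$ that omits at most one target and all $h_1,\dots,h_k$,*

$$\Big|\sum_{\beta\in\mathcal A}H_\beta(h_1,\dots,h_k)\Big|\le(1+Cd)\max_{\beta\in\mathcal A}|h_1|(S_\beta)\prod_{j\ge2}|h_j|_1+\epsilon\prod_j\|h_j\|,$$

*where $\epsilon=Cq_0^{1/10}$.*

We now compute the gradient at the targets. Since $|z^\alpha|_\infty\le A/Q$,

$$\partial_iH_\beta(z^\alpha)=k\eta_i^\beta\big[m_\beta(z^\alpha)^{k-1}+O(1/Q)\big].$$

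Given $\xi^\alpha$, the terms with $\beta\ne\alpha$ are independent and centered. Each has variance at most $Cq/N^{k-1}$ and is w.o.p. at most $L^{O(1)}/\sqrt Q$ in modulus. By Bernstein's inequality their sum is at most $L^{O(1)}\sqrt\vartheta$ in modulus. The term $\beta=\alpha$ is evaluated using the definition of $\lambda_\alpha$ and the concentration of $m_\alpha(z^\alpha)$. Hence, w.o.p.,

$$|\partial_iE_0(z^\alpha)|\le L^{O(1)}\sqrt\vartheta\quad(i\in S_\alpha),\qquad \partial_iE_0(z^\alpha)\ge k(1-d)-o(1)\quad(i\notin S_\alpha). \tag{6}$$

### C. Correcting the chemical potentials

Equation (6) leaves about $pQ$ small errors. We must remove them without creating new wells elsewhere. The difficulty is that the errors depend on the same random targets from which a correction has to be built.

Divide the components into $B=\lceil L^2\rceil$ blocks of nearly equal size. Call a random $N\times p$ matrix $R$ *local* if there is a deterministic set of at most $B/2$ blocks such that:

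- $R$ depends only on the memberships of components in these blocks;
- $R_{i\alpha}=0$ unless $i$ lies both in these blocks and in $S_\alpha$.

A local matrix can be fitted using the independent randomness of the other blocks, as shown in Appendix C.

**Lemma 2.** *Let $R$ be local, with largest entry $\rho$ in modulus. W.o.p. there is a form $P$ with $\|P\|\le L^{O(1)}\rho$ and $|\partial_iP(z^\alpha)|\le2\rho$ for all $i,\alpha$, such that*

$$|\partial_iP(z^\alpha)-R_{i\alpha}|\le2^{-\lfloor B/2\rfloor}\rho\qquad(i\in S_\alpha).$$

The errors in (6) are not local, but they are sums of small local matrices. Fix a block, and restrict the matrix $\xi_i^\alpha\partial_iE_0(z^\alpha)$ to its rows. Each entry is a sum of terms that involve this block and at most $k-1$ others.

Take the Hoeffding decomposition with respect to the other blocks, conditionally on the fixed one. It has at most $B^k$ nonzero terms. Each is local and is a signed sum of at most $2^k$ conditional expectations of the matrix. The entries obey (6) w.o.p. and are always polynomially bounded. By Markov's inequality, these conditional expectations are therefore w.o.p. at most $L^{O(1)}\sqrt\vartheta$.

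We also compensate the entropy of the enriched components. Let $e_\alpha=\sum_i z_i^\alpha\log a_i^\alpha$ and

$$G_{i\alpha}=-\vartheta\,\xi_i^\alpha s_\alpha^{k-1}\big[\log a_i^\alpha-k\log s_\alpha+(k-1)e_\alpha/s_\alpha\big].$$

Both $e_\alpha$ and $s_\alpha-1$ are sums over blocks, and the centered block contributions to $s_\alpha-1$ are w.o.p. $O(L/\sqrt Q)$. Expand $G$ in powers of $s_\alpha-1$ up to order $L^{3/2}$, multiply out, and split the rows into blocks. Up to a negligible error, $G$ becomes a sum of $e^{o(L^2)}$ local matrices whose largest entries add up to at most $L^{O(1)}\vartheta$.

Apply Lemma 2 to every local piece of $G_{i\alpha}-\xi_i^\alpha\partial_iE_0(z^\alpha)$, and add the resulting forms. This gives $E=E_0+P$ with $\partial_iE(z^\alpha)=G_{i\alpha}$ on $S_\alpha$, up to a negligible error. Set

$$F(\phi)=E(\phi)+s(1-s)+\vartheta\Big[\sum_{i=1}^N\phi_i\log(Q\phi_i)+\phi_0\log\phi_0\Big]. \tag{7}$$

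Then $\omega=F/\vartheta$ has the form (1), and its coefficients are at most $N^{k+1}$. By homogeneity and (6),

$$\begin{aligned}
&\|P\|=o(1),\\
&\partial_iE(\phi^{(\alpha)})\ge1 &&(i\notin S_\alpha),\\
&\partial_iE(\phi^{(\alpha)})+\vartheta\log(Q\phi_i^{(\alpha)})=\nu_\alpha+\text{negligible} &&(i\in S_\alpha),
\end{aligned} \tag{8}$$

with $\nu_\alpha=o(1)$. Explicitly, $\nu_\alpha=-(k-1)\vartheta\sum_i\phi_i^{(\alpha)}\log(Q\phi_i^{(\alpha)})$. Euler's identity $kE=\phi\cdot\nabla E$ now shows that $F(\phi^{(\alpha)})$ is negligible.

## IV. Stability, coexistence and retrieval

The estimates in Sections IV A and IV B use only the properties (8) of the correction, with $\nu_\alpha=o(1)$.

### A. Low-lying compositions

Let $\psi\ge0$ have sum one, and put $D=Q^{k-1}\sum_i\psi_i^k$. Jensen's inequality gives $D\ge(Q|\psi|_2^2)^{k-1}$, so $\|\psi\|^k\le1+D$. For $\epsilon$ small compared with $d$, Lemma 1 yields

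$$E(\psi)\ge1-\max_\alpha\psi(S_\alpha)+\tfrac d2D-Cd. \tag{9}$$

Write $\phi=s\psi$. The entropic term in (7) is $O(\vartheta L)$, and $s(1-s)\ge s^k(1-s)$. Therefore

$$F(\phi)\ge s^k\Big[1-\max_\alpha\phi(S_\alpha)+\tfrac d2D\Big]-Cd.$$

Set $\Delta=\delta^{k+1}/2$. For small $d$, the set $\{F\le\Delta\}$ is covered by the closed convex sets

$$\mathcal B_0=\{s\le\delta\},\qquad \mathcal B_\alpha=\{\phi(S_\alpha)\ge1-\delta,\ \|\phi\|\le1/d\}. \tag{10}$$

By (4), these sets are pairwise disjoint when $q_0$ is small.

### B. One phase in each well

Take an interior composition $\phi\in\mathcal B_\alpha$ with $\alpha\ge1$. Split $h=\phi-\phi^{(\alpha)}$ into its parts $h_{\rm in}$ on $S_\alpha$ and $h_{\rm out}\ge0$ off $S_\alpha$. Define

$$y=1-\phi(S_\alpha)=|h_{\rm out}|_1+\phi_0,\qquad X=Q|h_{\rm in}|_2^2,\qquad Y=Q^{k-1}\sum_i h_{{\rm out},i}^k.$$

Since $t^2\le t+t^k$ for $t\ge0$, we have $\|h\|^2\le C(y+X+Y)$.

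We bound $[\nabla E(\phi)-\nabla E(\phi^{(\alpha)})]\cdot h$ from below, by integrating Hessians along the segment.

1. The term $(1-d)s^k$ is convex. The self-repulsion contributes at least $cd(X+Y)$.
2. We have $|m_\alpha(h)|\le Cy+Cd|h_{\rm in}|_1$, so $-m_\alpha^k$ contributes at least $-Cy^2-Cd^2X$.
3. For $-\sum_{\beta\ne\alpha}H_\beta$, split the two arguments $(h,h)$ into $(h_{\rm out},h_{\rm out})$ and $(h_{\rm in},h_{\rm in}+2h_{\rm out})$. Lemma 1 and (4) give a contribution of at least $-Cy^2-C\epsilon d^{-k}\|h\|^2$.
4. The remainder $P+m_\alpha^k-H_\alpha$ contributes $o(1)\|h\|^2$.

It remains to treat $\nabla E(\phi^{(\alpha)})\cdot h$ and the other terms of (7). On $S_\alpha$ we have $h_i\log\phi_i\ge h_i\log\phi_i^{(\alpha)}$. So by (8), the first-order term and the entropy of the enriched components together give at least $|h_{\rm out}|_1-o(1)y$, up to a negligible error.

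The term $s(1-s)$ gives $(2s-1)\phi_0\ge\phi_0/2$. The entropy of the solvent and the depleted components gives at least

$$\vartheta y\log\frac{y}{N+1}\ge-\frac y8-(N+1)e^{-1/(8\vartheta)}.$$

Choosing $\delta$, $d$ and $q_0$ small in this order, we obtain

$$\nabla F(\phi)\cdot(\phi-\phi^{(\alpha)})\ge cd\,|\phi-\phi^{(\alpha)}|_1^2-\text{negligible}. \tag{11}$$

The same inequality holds in $\mathcal B_0$. There (9) gives $kE+s(1-2s)\ge s/2$, and the entropy is bounded as above with $s$ in place of $y$.

The minimum of $F$ over $\mathcal B_\alpha$ is below $\Delta$. Because the sets (10) are closed and disjoint, a minimizer is a local minimum on the whole simplex. It is interior, since the entropy has infinite slope at the boundary. By (11), every critical point in $\mathcal B_\alpha$ lies at negligible distance from $\phi^{(\alpha)}$.

Within that distance, $F$ is strictly convex. On directions $v$ supported in $S_\alpha$ with zero sum, the estimates 1–4 bound the Hessian below by $cdQ|v|_2^2$. The remaining directions change the amount of solvent or of a depleted component. Their entropic curvature exceeds every power of $N$, while all energetic Hessian entries are polynomially bounded. For $\alpha=0$, every direction is of the second kind.

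Thus each $\mathcal B_\alpha$ contains exactly one critical point, and it is a nondegenerate minimum.

### C. Exact balance of pressures

The depths of the wells agree up to negligible errors. We now make them equal.

For each $\alpha$, consider the matrix whose column $\alpha$ is $k\xi^\alpha$ and whose other columns vanish. It is a sum of $B$ local matrices. Lemma 2 and a rescaling give a form $P_\alpha$ whose norm, and whose partial derivatives at the targets, are at most $L^{O(1)}$. Up to negligible errors,

$$\partial_iP_\alpha(\phi^{(\beta)})=k\delta_{\alpha\beta}\quad(i\in S_\beta),\qquad P_\alpha(\phi^{(\beta)})=\delta_{\alpha\beta}.$$

Add $\sum_\alpha t_\alpha P_\alpha$ to $E$, with $|t|_\infty\le N^{-k-1}$. The properties (8) hold uniformly in $t$. Let $V_\alpha(t)$ be the minimum of the resulting $F$ over $\mathcal B_\alpha$. These functions are continuous, and $V_0(t)$ and $V_\alpha(t)-t_\alpha$ are negligible. Hence

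$$t\longmapsto\big(t_\alpha-V_\alpha(t)+V_0(t)\big)_{\alpha=1}^p$$

maps the cube into itself. At a Brouwer fixed point, all $p+1$ depths coincide. This proves Theorem 1(a).

Part (b) follows from the covering (10) and from integrating (11) along segments. The integration starts at a polynomially small distance from the target, which changes $\omega$ by $o(1)$.

### D. Retrieval from a partial cue

A cue as in Theorem 1(c) has $\|\phi\|\le\theta^{-1/2}$, so it belongs to $\mathcal B_\alpha$. It also has $m_\alpha(\phi)\ge1-C\delta_0-Cd$. Lemma 1 and (4) give

$$F(\phi)\le C\delta_0+Cd\,\theta^{1-k}+C\epsilon\,\theta^{-k}+o(1)<\Delta$$

for our choice of constants. A continuous trajectory in $\{F<\Delta\}$ cannot leave $\mathcal B_\alpha$, so its only possible limit point is $\hat\phi^{(\alpha)}$. This completes the proof of Theorem 1. ∎

## V. Upper bounds on the capacity

### A. Proof of Theorem 2(a)

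Round the coefficients of $\omega$ to multiples of $N^{-b-k-1}$. There are $\exp O(N^kL)$ possible results $\tilde\omega$, and $|\tilde\omega-\omega|\le N^{-b}/10$. For each $\tilde\omega$, fix a maximal $1/2$-separated subset of

$$\{\tilde\omega\le\min\tilde\omega+N^{-b}/2\}.$$

If $\omega$ has the two stated properties, this list has at most $p+1$ points, and every target lies within $0.6$ of one of them.

For a listed point $\psi$, let $T_\psi=\{i:\psi_i\ge1/(20AQ)\}$, so that $|T_\psi|\le20AQ$. With high probability, all nonzero target entries lie between $1/(2AQ)$ and $2A/Q$. In that case $|\phi^{(\alpha)}-\psi|_1\le0.6$ forces $\phi^{(\alpha)}(T_\psi)\ge1/3$, and hence $|S_\alpha\cap T_\psi|\ge Q/(6A)$.

For fixed $\psi$, the last event has probability at most $(120eA^2q)^{Q/(6A)}$. For small $q_1$, the probability that it occurs for some point of a fixed list is at most $q^{cQ}$. The targets are independent, so the total probability is at most

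$$\exp\big[O(N^kL)-cpQ\log(N/Q)\big]+o(1).$$

This tends to zero when $C_1$ is large. ∎

### B. Proof of Theorem 2(b)

Write $u=-\frac12\phi^{\mathsf T}J\phi$, absorbing linear terms into $\mu$, and put $v_j=J_{1j}-J_{2j}$. Every local minimum satisfies

$$\log(\phi_1/\phi_2)=v\cdot\phi+\mu_1-\mu_2.$$

With high probability, some target contains both components 1 and 2. Stability of its phase in the direction $e_1-e_2$ gives $v_1-v_2\le1/\phi_1+1/\phi_2\le5Q$.

With high probability, at least $(2+\varepsilon)N$ targets contain exactly one of these two components. Label such a target by $\sigma_\alpha=1$ if it contains component 1, and by $\sigma_\alpha=-1$ otherwise. In its phase, $\sigma_\alpha\log(\phi_1/\phi_2)\ge L$. Consequently

$$\sigma_\alpha\Big[\sum_{j\ge3}v_j\phi_j^{(\alpha)}+\frac{v_1+v_2}{2|S_\alpha|}+\mu_1-\mu_2\Big]\ge L-5-o(1)>0.$$

The labels are fair coins, independent of the vectors $(\phi_3^{(\alpha)},\dots,\phi_N^{(\alpha)},|S_\alpha|^{-1},1)\in\mathbb R^N$. By Cover's bound [8], linear functionals realize at most $2\sum_{j<N}\binom{n-1}{j}$ sign patterns on $n$ vectors in $\mathbb R^N$. This is $o(2^n)$ for $n\ge(2+\varepsilon)N$. ∎

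## VI. Discussion

### A. Summary

In the range (3), the number of equilibrium phases that can be programmed is, up to logarithms, the number of interaction coefficients divided by the number of components per phase. For pairwise mixtures and equimolar targets, Theorem 2(b) shows that asking only for metastability, at the stated accuracy, gains no power of $N$.

### B. Relation to prior theoretical studies

Earlier inverse designs use numerical optimization [3,4,9] or the projection rule [1,2]. A rule that records only whether two components ever occur together, as in the Willshaw memory [10], carries no information once $p\gg N^2L/Q^2$. For $Q=N^{3/4}$, such a rule therefore stops near $N^{1/2}$ targets and the projection rule at $N-1$. Theorem 1 gives $N^{5/4}$, up to logarithms, with pair interactions alone.

The Gibbs rule concerns generic interactions, and it is known that tuned interactions can exceed it [4,11]. Theorem 1 shows that at large $N$ this requires no symmetry or special stoichiometry of the targets.

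The Hebbian term in (5) adapts the rules of [5–7]. Reducing a residual with successive batches of fresh randomness is the golfing scheme of Gross [12]. The duality argument in Appendix C is modeled on proofs of dense model theorems [13,14]. What allows these ideas to be combined here is the decomposition of the residual into local matrices, each corrected along its own sequence of blocks.

### C. Perspective

The results are asymptotic, and we have not optimized $K$. They do not cover $q=1/2$, or any fixed $q$ when $k=2$. The condensates we construct contain almost no solvent. Retrieval is proved for a well-mixed volume and not for Cahn–Hilliard dynamics.

When $p>N$, conservation of mass leaves the phase volumes undetermined. These are the soft modes of [1], and interfacial tensions then decide which phases appear in a closed vessel [11]. A natural next question is whether these tensions can be programmed together with the phases.

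## Appendix A: Probabilistic estimates

We use the following standard results [15,16].

- **Bernstein's inequality.** A sum of independent centered variables, bounded by $M$ and with total variance $\sigma^2$, is at most $C(\sigma\sqrt t+Mt)$ in modulus with probability at least $1-2e^{-t}$. For polynomially many, polynomially bounded terms, truncation gives the bound with $t=L^2$ w.o.p., up to a negligible error, if the bound $M$ holds only w.o.p.
- **Matrix Bernstein inequality.** For a sum of independent centered matrices of dimensions polynomial in $N$, each of norm at most $M$ and with matrix variance $\sigma^2$, the expected operator norm is at most $C(\sigma\sqrt L+ML)$.
- **Convex concentration.** A convex $\ell$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $\ell\sqrt{2t}$ with probability at most $e^{-t}$.

We also use symmetrization and the contraction principle for Rademacher sums [15].

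Call $\chi=\mathbf 1_T/\|\mathbf 1_T\|$ a *flat vector* of size $|T|$. By binary expansion, every $h$ with $\|h\|\le1$ is, up to a negligible error, a combination of $O(L^2)$ flat vectors with coefficients in $[-1,1]$. Their supports lie in that of $h$. Multilinear bounds therefore pass from flat vectors to the unit ball at the cost of a factor $L^{O(1)}$.

**Lemma 3.** *Let $w\in\mathbb R^p$ be independent of the memberships of the components in a set $I$, and let $t\ge1$. With probability at least $1-e^{-tL^2}$,*

$$\Big|\sum_\alpha w_\alpha\prod_{j=2}^k m_\alpha(\chi_j)\Big|\le CL^2|\chi_k|_1\Big(\sqrt{Q/N^{k-1}}\,|w|_2+|w|_\infty\Big)$$

*for all flat vectors with disjoint supports in $I$ whose sizes $t_2\le\dots\le t_k$ satisfy $t\le t_k$ and $t\le\max(t_2,Q)$.*

*Proof.* Let $\chi$ be flat of size $t'$, and let $v\in\mathbb R^p$ be independent of the memberships on its support. The Euclidean norm of $(v_\alpha m_\alpha(\chi))_\alpha$ is convex in these memberships, with Lipschitz constant $C|v|_\infty|\chi|_2$. Its mean is at most $C|v|_2/\sqrt N$. Since $|\chi|_2^2\max(t',Q)\le1$, we get

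$$|(v_\alpha m_\alpha(\chi))_\alpha|_2\le C|v|_2/\sqrt N+CL|v|_\infty, \tag{A1}$$

except with probability $e^{-3\max(t',Q)L^2}$.

Apply (A1) successively to $\chi_2,\dots,\chi_{k-1}$. The vector $v_\alpha=w_\alpha\prod_{j=2}^{k-1}m_\alpha(\chi_j)$ then satisfies

$$|v|_2\le CN^{-(k-2)/2}|w|_2+CL|w|_\infty,\qquad |v|_\infty\le C|w|_\infty.$$

Bernstein's inequality, applied to the memberships on the support of $\chi_k$, gives

$$\Big|\sum_\alpha v_\alpha m_\alpha(\chi_k)\Big|\le C|\chi_k|_1\big(L\sqrt q\,|v|_2+L^2|v|_\infty\big),$$

except with probability $2e^{-3t_kL^2}$. At step $j$ there are at most $(2N)^{kt_j}$ choices of $\chi_2,\dots,\chi_j$ with given $t_j$. A union bound at each step finishes the proof. ∎

Taking $v=\mathbf 1$ in (A1) shows that w.o.p. $|(m_\alpha(\chi))_\alpha|_2\le C(\sqrt{p/N}+L)$ for all flat $\chi$.

Now let $\chi_1$ be the smallest of $k$ flat vectors with disjoint supports, and let $w_\alpha=c_\alpha m_\alpha(\chi_1)$. Assume that $|c_\alpha|\le1$, that $c$ is specified once $\chi_1$ is, and that $c$ is independent of the memberships in the region available to the other supports. Lemma 3, with $t$ the size of $\chi_1$, and a union bound over $\chi_1$ give, w.o.p.,

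$$\Big|\sum_\alpha c_\alpha\prod_{j=1}^k m_\alpha(\chi_j)\Big|\le L^{O(1)}\big(\sqrt\vartheta+|w|_\infty\big). \tag{A2}$$

## Appendix B: Proof of Lemma 1

We may assume that $\|h_j\|\le1$.

**Small sets of targets.** W.o.p., $|\eta^\alpha|_2^2\le CQ$, and $|\eta^\alpha\cdot\eta^\beta|\le L\sqrt Q$ for $\alpha\ne\beta$. Bounding the Gram matrix by its row sums gives

$$\sum_{\alpha\in\mathcal J}m_\alpha(h)^2\le C\|h\|^2\qquad\text{if }|\mathcal J|\le\sqrt Q/L. \tag{B1}$$

Also $|m_\alpha(h)|\le(1+Cd)|h|(S_\alpha)+Cq|h|_1$. Apply the inequality $n\le1+\binom n2$ to the number of targets in $\mathcal J$ that contain a given component. With (4), this gives

$$\sum_{\alpha\in\mathcal J}|m_\alpha(h)|\le(1+Cd)|h|_1+C|\mathcal J|^2\sqrt{q'}\,\|h\|. \tag{B2}$$

Put $\kappa=\vartheta^{1/10}$. For $|\mathcal J|\le CL^2/\kappa^2$ we then have

$$\sum_{\alpha\in\mathcal J}\prod_{j\ge2}|m_\alpha(h_j)|\le C. \tag{B3}$$

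For $k\ge3$ this follows from (B1) and Cauchy–Schwarz. For $k=2$ it follows from (B2), because then $q'\le3L^2\vartheta$.

**Disjoint supports.** Suppose that the $h_j$ have disjoint supports, and expand them into flat vectors. For each flat vector $\chi$ that occurs, (B1) shows that $\mathcal J(\chi)=\{\alpha:|m_\alpha(\chi)|>\kappa\}$ has at most $C/\kappa^2$ elements. Let $\mathcal J$ be the union of these sets, together with the target omitted from $\mathcal A$.

Consider one tuple of flat vectors, relabeled so that $\chi_1$ is the smallest. By (A2), the sum of $\prod_jm_\alpha(\chi_j)$ over $\alpha\notin\mathcal J(\chi_1)$ is at most $L^{O(1)}\kappa$ in modulus. By (B3), the terms in $\mathcal J\setminus\mathcal J(\chi_1)$ add up to at most $C\kappa$. Summing over all tuples,

$$\Big|\sum_{\alpha\notin\mathcal J}\prod_jm_\alpha(h_j)\Big|\le L^{O(1)}\kappa=o(1).$$

Within $\mathcal J\cap\mathcal A$, put $\tau=(q')^{1/10}$. The terms with $|m_\alpha(h_1)|\le\tau$ contribute at most $C\tau$, by (B3). There are at most $C/\tau^2$ other terms, by (B1). Applying (B2) to them with $h=h_2$ bounds their contribution by

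$$(1+Cd)\max_{\alpha\in\mathcal A}|h_1|(S_\alpha)\prod_{j\ge2}|h_j|_1+C\tau.$$

This proves the lemma for disjoint supports.

**General supports.** Assign each component independently and uniformly to one of $k$ classes $\pi_1,\dots,\pi_k$. Since $H_\alpha$ has no repeated indices,

$$H_\alpha(h_1,\dots,h_k)=k^k\,\mathbb E_\pi\prod_jm_\alpha(h_j\mathbf 1_{\pi_j}).$$

By Hoeffding's inequality, w.o.p. in $\pi$, restriction to the classes multiplies each $|h_1|(S_\alpha)$ and each $|h_j|_1$ by $1/k$, up to an error $O(L/\sqrt Q)$. These factors cancel $k^k$. ∎

## Appendix C: Proof of Lemma 2

**Removing the coherent part of a residual.** W.o.p. the following holds for every matrix $R$ and number $\rho$ with $|R_{i\alpha}|\le\rho\,\xi_i^\alpha$. There is a matrix $\tilde R$ with

$$|\tilde R_{i\alpha}-R_{i\alpha}|\le q\rho,\qquad \|\tilde R\|_{\rm op}^2\le CL^2\rho^2(pq+Q)\le CL^2\rho^2\vartheta N^{k-1}. \tag{C1}$$

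Indeed, by the minimax theorem, the least operator norm compatible with the first condition equals

$$\max_W\Big[\langle W,R\rangle-q\rho\sum_{i,\alpha}|W_{i\alpha}|\Big]\le\rho Z,\qquad Z=\max_W\sum_{i,\alpha}(\xi_i^\alpha-q)|W_{i\alpha}|.$$

Here $W$ ranges over the matrices of nuclear norm at most one. Let $\varsigma_{i\alpha}$ be independent random signs. Symmetrization, contraction and the matrix Bernstein inequality give

$$\mathbb EZ\le2\,\mathbb E\|(\varsigma_{i\alpha}\xi_i^\alpha)\|_{\rm op}\le CL\sqrt{pq+Q}.$$

The function $Z$ is convex and 1-Lipschitz in the memberships, so (C1) follows from convex concentration.

**One correction step.** Call the blocks used so far *old*, starting with those in the definition of locality. Let $R$ be the current residual and $\rho$ its largest entry in modulus. Choose a minimizing $\tilde R$ that depends only on $R$ and vanishes outside the old rows. This is possible because setting rows to zero cannot increase the norm.

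Let $\ell_\beta(\phi)=\sum_i\tilde R_{i\beta}\phi_i$ and $c_\beta=\ell_\beta(z^\beta)$. Both depend only on old blocks, and $|c_\beta|\le C\rho$.

Take an unused block, split it into nearly equal parts $I_1,\dots,I_k$, and define

$$b_j^\beta(\phi)=\frac{m_\beta(\phi\mathbf 1_{I_j})}{\mathbb E\,m_\beta(z^\beta\mathbf 1_{I_j})}.$$

The denominators are at least $c/B$. W.o.p., $b_j^\beta(z^\alpha)=\delta_{\alpha\beta}+O(L^{O(1)}\sqrt\vartheta)$. The correction is $\Pi=\sum_\beta\Pi_\beta$, with

$$\Pi_\beta=\frac1k\,\ell_\beta\sum_{j=1}^k\prod_{l\ne j}b_l^\beta-\frac{k-1}{k}\,c_\beta\prod_{l=1}^kb_l^\beta. \tag{C2}$$

**Its gradient.** At $\ell_\beta=c_\beta$ and $b_1^\beta=\dots=b_k^\beta=1$, the derivative of (C2) with respect to $\ell_\beta$ is one. Its derivatives with respect to the $b_j^\beta$ vanish. Thus

$$\partial_i\Pi_\alpha(z^\alpha)=\tilde R_{i\alpha}+O(\rho L^{O(1)}\sqrt\vartheta).$$

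Condition on the old blocks and on $\xi^\alpha$. The terms $\partial_i\Pi_\beta(z^\alpha)$ with $\beta\ne\alpha$ are independent and centered. Their total variance is at most $L^{O(1)}$ times

$$\frac{\sum_\beta\tilde R_{i\beta}^2}{N^{k-1}}+\frac{q\sum_\beta\ell_\beta(z^\alpha)^2}{N^{k-2}}+\frac{pq\rho^2}{N^{k-1}}.$$

By (C1) and $|z^\alpha|_2^2\le C/Q$, this is at most $L^{O(1)}\rho^2\vartheta$.

Each term is also w.o.p. at most $\rho L^{O(1)}\sqrt\vartheta$ in modulus. Indeed, each of its summands contains a factor $b_l^\beta(z^\alpha)$, except when $k=2$ and $i$ is in the new block. In that case the exceptional summand contains $\ell_\beta(z^\alpha)$, which is at most $C\rho q'\le C\rho L^2\vartheta$ in modulus. Bernstein's inequality now gives, w.o.p. and for all $i,\alpha$,

$$|\partial_i\Pi(z^\alpha)-R_{i\alpha}|\le(q+o(1))\rho\le\rho/2. \tag{C3}$$

**Its norm.** It suffices to test the multilinear terms of (C2) on flat vectors. After summation over $\beta$, the last term is at most $L^{O(1)}\rho$ by (A2).

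For the other terms, let $\chi_1$ be the argument of $\ell_\beta$. Let $\chi_k$, of size $t_k$, be the largest argument in the new block. Put $t=\min(t_k,\lfloor Q\rfloor)$, and cut $\chi_1$ into pieces $\chi'$ with supports of size $t$, the last possibly smaller. Then

$$\sum_{\chi'}|\chi'|_1\le1,\qquad \sum_{\chi'}|\chi'|_2\le2/\sqrt t,\qquad |\chi_k|_1\le C\sqrt{t/Q}.$$

Apply Lemma 3 to $w=\tilde R^{\mathsf T}\chi'$, with a union bound over $t$ and over the at most $(2N)^t$ supports of a piece. We have $|w|_\infty\le2\rho|\chi'|_1$ and $|w|_2\le\|\tilde R\|_{\rm op}|\chi'|_2$. Summing over the pieces gives the bound $CL^2(\|\tilde R\|_{\rm op}N^{-(k-1)/2}+\rho)$. By (C1), $\|\Pi\|\le L^{O(1)}\rho$.

**Iteration.** The new residual $\xi_i^\alpha[R_{i\alpha}-\partial_i\Pi(z^\alpha)]$ depends only on the old blocks and the new block, and it vanishes outside their rows. By (C3), its entries are at most $\rho/2$. Repeat the step with $\lfloor B/2\rfloor$ unused blocks and add the corrections. The bounds on their norms and gradients sum geometrically, which proves the lemma. ∎
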